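# Generating Ground States from Quantum Data: Optimal Interpolation and Doubly Exponential Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model for quantum chemistry receives copies of a molecule's ground state at some nuclear geometries and must prepare the ground state at others. We determine how much data this requires. Let the Hamiltonian depend analytically on a fixed number $d$ of coordinates, and measure energies relative to its geometry-dependent part. We show that $\Theta\big((\log(1/\epsilon)/\sqrt g)^d\big)$ adaptively chosen training geometries are necessary and sufficient to generate the ground state, within trace distance $\epsilon$, wherever the gap is at least $g$. Geometries fixed in advance must number $\Omega(g^{-d})$. Each generated state consumes $\widetilde O(1/\epsilon)$ copies, whatever the gap and the system size. We then consider extrapolation along a path with gap $g$ from data on one half of it. The optimal number of copies is $(1/\epsilon)^{\exp(\Theta(1/\sqrt g))}$, where the previous lower bound was about $1/\sqrt g$. This doubly exponential cost already occurs in an explicit qubit chain with product ground states. Both upper bounds follow from one structural theorem: the ground state extends analytically to the complexified Macbeath regions of its own potential energy surface.

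## I. Introduction

Quantum algorithms for chemistry usually treat one arrangement of the nuclei at a time. Reaction paths, vibrational spectra and molecular dynamics involve a continuum of arrangements, and preparing a new electronic ground state for each is expensive. One would like to pay this cost at a limited set of geometries and reuse the results across the potential energy surface (PES).

Ceroni, Stetina, Kieferová, Ortiz Marrero, Arrazola and Wiebe [1] cast this as generative learning from quantum data. Their model is trained on copies of ground states and outputs ground states at unseen geometries. In their simulations, a few well-spread training points reproduce an entire surface, while points clustered near equilibrium do not. They also show, by a reduction from unstructured search, that learning across an avoided crossing with gap $g$ can require $\widetilde\Omega(g^{-1/2})$ copies. They leave open how the training points should be placed, and ask for an online rule that chooses them.

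In this work we determine the worst-case cost of both interpolation and extrapolation.

For interpolation, the optimal number of training geometries is

$$N=\Theta\Big(g^{-d/2}\log^d(1/\epsilon)\Big).$$

An online rule that uses only energies and forces finds them. A design fixed in advance needs $\Omega(g^{-d})$ geometries, so adaptivity gives a quadratic saving in the gap. The guarantee holds at each target whose own gap is at least $g$, and the surface may contain conical intersections elsewhere. No locality assumption or variational optimization is involved.

For extrapolation along a gapped path, the optimal number of copies is

$$M=(1/\epsilon)^{\exp(\Theta(g^{-1/2}))}.$$

At constant error, $g^{-1/2}$ is therefore the order of $\log\log M$. The upper bound does not depend on the dimension of the Hilbert space. The lower bound holds for linear interpolations, with a constant gap on the training region, even if the whole PES is known. We also construct a chain of $O(n)$ qubits with normalized gap $\Omega(1/n^2)$ that requires $2^{2^{\Omega(n)}}$ copies.

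The closest earlier work concerns eigenvector continuation and reduced basis methods, which approximate a ground state within the span of training states [2, 3]. Sirković and Kressner [4] prove exponential convergence for one parameter, at a rate set by the domain of analyticity. Duan, Mo and Luo [5] obtain $O(\log^d(1/\epsilon))$ samples in a local analytic regime around a target, and use locality to control the dependence on system size. Standard perturbation theory [6] guarantees an analyticity radius of order $g$, which leads to a global count of order $g^{-d}$. Chiang, Xu and Somma [7] used the curvature of the ground energy to bound the length of a ground-state path by $O(g^{-1/2})$, and Han and Choi [8] refined this bound. Our analyticity theorem extends their mechanism from the first derivative along a path to all derivatives in several variables. Provable learning results such as Ref. [9] address a different task, in which observables are predicted at parameters drawn from the training distribution.

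It is classical that analytic continuation along a narrow channel loses digits at an exponential rate [10]. Our contribution to extrapolation is to identify the channel for gapped ground states, and to show that its worst functions occur as ground states of linear and of local Hamiltonians.

Section II defines the model and gives the circuit that generates states. Section III proves the analyticity theorem. Section IV derives the two upper bounds, and Sec. V proves the matching lower bounds. Section VI presents the qubit chain.

## II. A Model for Generating Ground States from Quantum Data

### A. Hamiltonians and Protocols

Fix $d\ge1$. The target geometries form the cube $\mathcal X=[-1,1]^d$. Training geometries lie in $\mathcal Y=\{x\in\mathbb R^d:\operatorname{dist}(x,\mathcal X)\le 1/2\}$. The constants $C,c>0$, and those in asymptotic notation, depend only on $d$. Throughout, $0<\epsilon\le1/10$, and $g\in(0,1]$ is below a sufficiently small constant.

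**Definition 1 (Admissible Family).** A family $H(z)=H_{\rm fix}+V(z)$ of bounded operators on a separable Hilbert space is *admissible* if:

1. $V$ is holomorphic and $\|V(z)\|\le1$ on $\mathcal U=\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal X)<1\}$.
2. $H(x)$ is self-adjoint for real $x$.
3. The bottom $E(x)$ of its spectrum is an eigenvalue for every $x\in\mathcal Y$.

The gap at $x$ is *at least* $g$ if the ground state is unique and the rest of the spectrum lies in $[E(x)+g,\infty)$. We write $P(x)$ for the projector onto a unique ground state.

The radius of $\mathcal U$ is a normalization, and any other fixed radius changes only the constants. An electronic Hamiltonian in a symmetrically orthogonalized Gaussian basis is analytic wherever the nuclei are distinct and the overlap matrix is invertible, so it fits this setting after rescaling.

Write $\partial_zH=\sum_i z_i\partial_iH$. Cauchy's estimates, together with $\|V\|\le1$ when $|z|\ge1/4$, give

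$$\|\partial_zH(x)\|\le2|z|,\qquad \|H(x+z)-H(x)-\partial_zH(x)\|\le K|z|^2,\qquad K=40, \tag{1}$$

whenever $x\in\mathcal Y$ and $x+z\in\mathcal U$.

An *interpolation protocol* selects $N$ geometries in $\mathcal Y$, each as a function of the classical data received so far. At a selected geometry $y$ it receives the energy $E(y)$, the force $-\langle\psi|\nabla H(y)|\psi\rangle$, and a supply of copies of a ground state $\psi$. Afterwards it is given a target $x\in\mathcal X$. If the gap at $x$ is at least $g$, its output must be within trace distance $\epsilon$ of $P(x)$.

An *extrapolation protocol* has $d=1$ and is promised a gap of at least $g$ on $[-1,1]$. It requests at most $M$ copies of ground states at adaptively chosen points of $[-1,0]$, and may apply any quantum operations to them. Its output must be within trace distance $\epsilon$ of $P(1)$. This is the task considered in Sec. IV A of Ref. [1].

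Both kinds of protocol must work for every admissible family that meets the promise. They have no other access to $H$.

### B. Generating a State from a Linear Rule

Copies of a state do not determine its global phase, so we combine projectors instead of vectors. We use the following form of density matrix exponentiation [11], due to Kimmel et al. [12, Lemma 8 and Remark 3]. Suppose that $Q=\sum_jc_j\rho_j$, with known real coefficients satisfying $\sum_j|c_j|\le\Lambda$. Then controlled-$e^{i\pi Q}$ can be implemented to diamond-norm error $\delta$ from $O(\Lambda^2/\delta)$ copies of the states $\rho_j$. On $n$ qubits it uses $O(n)$ gates per copy.

**Lemma 1 (Generator).** *Let $P,P_1,\dots,P_J$ be pure states and let $\Lambda\ge2$. Suppose that known real numbers $c_j$ satisfy*

$$\sum_j|c_j|\le\Lambda,\qquad\Big\|P-\sum_jc_jP_j\Big\|\le\epsilon/10 .$$

*Then $P$ can be prepared within trace distance $\epsilon$ from $O(\Lambda^7\epsilon^{-1}\log^2(1/\epsilon))$ copies of the $P_j$.*

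*Proof.* Put $\eta=\epsilon/10$ and $Q=\sum_jc_jP_j$. The operator $Q$ has one eigenvalue in $[1-\eta,1+\eta]$, with unit eigenvector $\phi$. The rest of its spectrum lies in $[-\eta,\eta]$. Applying $1-P$ to the eigenvalue equation gives $\|(1-P)\phi\|\le2\eta$. The mixed state $\sigma\propto\sum_j|c_j|P_j$ satisfies $\Lambda\sigma\ge Q$, so $\langle\phi|\sigma|\phi\rangle\ge1/(2\Lambda)$.

A trial starts from $\sigma$ and performs $k=\lceil\log_2\Lambda\rceil+2$ Hadamard tests of $e^{i\pi Q}$. It accepts if all outcomes are $-1$, which applies the operator $((1-e^{i\pi Q})/2)^k$. The accepted weight on $\phi$ is at least $2^{-k}/(2\Lambda)\ge1/(16\Lambda^2)$. The accepted weight orthogonal to $\phi$ is at most $(\pi\eta/2)^{2k}$. The ratio of the second weight to the first is at most $2\Lambda(5\eta^2)^k\le\eta^2$. Hence an accepted state is within trace distance $\eta$ of $\phi$.

Run $T=\lceil16\Lambda^2\log(1/\eta)\rceil$ trials and return the first accepted state. All trials fail with probability at most $\eta$. Implement each controlled evolution to error $\eta/(kT)$. The total error is at most $5\eta$, and the number of copies is $O(\Lambda^2(kT)^2/\eta)$. ∎

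If circuits that prepare the $P_j$ are available, then $Q/\Lambda$ can be block-encoded, and each controlled evolution needs only $O(\Lambda+\log(1/\delta))$ uses of the encoding [13]. The generator then makes $\operatorname{poly}(J,\Lambda,\log(1/\epsilon))$ controlled calls to these circuits and their inverses.

## III. Analyticity from the Potential Energy Surface

We first convert the PES into a convex function. For $x,y\in\mathcal Y$ and a ground state $\psi$ at $y$, define

$$f(x)=K|x|^2-E(x),\qquad \ell_y(x)=f(y)+\big(2Ky-\langle\psi|\nabla H(y)|\psi\rangle\big)\cdot(x-y). \tag{2}$$

The variational principle and Eq. (1) give $\ell_y\le f$ on $\mathcal Y$, with equality at $y$. The slopes of the $\ell_y$ are bounded by a constant $L$. Thus $f=\sup_y\ell_y$ on $\mathcal Y$, and this formula extends $f$ to a convex $L$-Lipschitz function on $\mathbb R^d$.

For any convex function $f$ on $\mathbb R^d$, let

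$$\mathcal M_f(x)=\big\{h\in\mathbb R^d:\ f(x+h)+f(x-h)-2f(x)+2K|h|^2\le g\big\}. \tag{3}$$

This is a symmetric convex body contained in the ball of radius $1/8$. It is the analogue, for functions, of a Macbeath region of a convex body [14]. Where the PES has bounded curvature, its width is of order $\sqrt g$.

**Theorem 1 (Analyticity on Macbeath Regions).** *Let $H$ be admissible, with gap at least $g$ at a point $x\in\mathcal X$, and let $f$ be given by Eq. (2). On the set*

$$\big\{x+a+ib:\ a,b\in\tfrac1{24}\operatorname{int}\mathcal M_f(x)\big\}$$

*there is a holomorphic family of rank-one operators of norm at most $4$. At every real point of this set the ground state is unique, and the family equals $P$.*

*Proof.* Let $A=H(x)-E(x)\ge0$, and let $\psi$ be the ground state at $x$. Fix $h\in\mathcal M_f(x)$ and put $m=(E(x+h)-E(x-h))/2$. Insert Eq. (1) into the two inequalities $H(x\pm h)\ge E(x\pm h)$. This gives

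$$\pm\big(\partial_hH(x)-m\big)\le A+\tfrac12\big(f(x+h)+f(x-h)-2f(x)\big)\le A+g/2 .$$

Taking the expectation in $\psi$ shows that $|\langle\psi|\partial_hH(x)|\psi\rangle-m|\le g/2$. Therefore the operator $W_h=\partial_hH(x)-\langle\psi|\partial_hH(x)|\psi\rangle$, which is linear in $h$, obeys

$$\pm W_h\le A+g. \tag{4}$$

Now let $z=a+ib$ with $a,b$ as in the statement. Define

$$T(z)=H(x+z)-H(x)-\langle\psi|\partial_zH(x)|\psi\rangle,\qquad D=(A+g)^{-1/2}.$$

By Eq. (1), $T(z)$ differs from $W_a+iW_b$ by an operator of norm at most $K|z|^2\le g/576$. Equation (4) then yields

$$\|DT(z)D\|\le\tfrac2{24}+\tfrac1{576}\le\tfrac18 .$$

For $|\lambda|=g/2$, write

$$A+T(z)-\lambda=D^{-1}\big[(A-\lambda)(A+g)^{-1}+DT(z)D\big]D^{-1}.$$

The spectrum of $A$ lies in $\{0\}\cup[g,\infty)$, so the first operator in the bracket has an inverse of norm at most $4$. The whole bracket therefore has an inverse of norm at most $8$. It follows that $\|(A+T(z)-\lambda)^{-1}\|\le8/g$.

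The Riesz projector of $A+T(z)$ for the circle $|\lambda|=g/2$ is thus holomorphic in $z$ and has norm at most $4$. Its rank is one, by continuity from $z=0$.

For real $z$ we also have $A+T(z)\ge A-(A+g)/8\ge-g/8$. The single eigenvalue inside the circle is then the lowest one. Since $A+T(z)$ and $H(x+z)$ differ by a scalar, the projector is $P(x+z)$. ∎

The operator $W_h$ can have norm of order $\sqrt g$, far larger than the gap. Equation (4) says that it is nevertheless small on low-energy states. If it were not, it would bend the PES by more than Eq. (3) allows.

Near a sharp avoided crossing, $\mathcal M_f$ does shrink to width $g$. The next lemma shows that this cannot happen too often. It is a version for functions of known packing bounds for Macbeath regions [14]. We include a short proof, whose averaging step is suggested by the Bergman kernel of a tube domain as used by Nazarov [15].

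**Lemma 2 (Size of the Regions).** *Let $f$ be convex and $2L$-Lipschitz on $\mathbb R^d$, and write $\mathcal M=\mathcal M_f$. Each $\mathcal M(x)$ contains the ball of radius $cg$. Moreover:*

*(a) If $y\in x+\mathcal M(x)/16$, then $\mathcal M(x)/4\subset\mathcal M(y)\subset4\mathcal M(x)$.*

*(b) $\displaystyle\int_{\mathcal Y}\frac{dx}{\operatorname{vol}\mathcal M(x)}\le Cg^{-d/2}$.*

*Proof.* The first claim follows from the Lipschitz bound. Put $\Phi=f+K|\cdot|^2$, so that $\mathcal M(x)$ is the set on which the second difference of $\Phi$ at $x$ is at most $g$.

(a) Subtract a supporting affine function at $x$ from $\Phi$. The result is nonnegative and at most $g$ on $x+\mathcal M(x)$. By convexity it is at most $g/2$ on $x+\mathcal M(x)/2$. Hence $y\in x+\mathcal M(x)/4$ implies $\mathcal M(x)/4\subset\mathcal M(y)$. If $y\in x+\mathcal M(x)/16$, this inclusion gives $x\in y+\mathcal M(y)/4$, and we may exchange $x$ and $y$.

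(b) Fix $x\in\mathcal Y$. Let $\|\cdot\|_x$ be the norm with unit ball $\mathcal M(x)$, and set $\varphi(h)=\Phi(x+h)-\Phi(x)$. By convexity,

$$\varphi(h)+\varphi(-h)\ge g(\|h\|_x-1)\quad\text{for all }h .$$

Consider a convex combination $\sum_{i=1}^{d+1}\lambda_ih_i=0$, ordered so that $\lambda_1\|h_1\|_x$ is largest. Jensen's inequality and $\varphi(0)=0$ give

$$\sum_i\lambda_i\varphi(h_i)\ge\varphi(\lambda_1h_1)+\varphi(-\lambda_1h_1)\ge\frac g{d+1}\sum_i\lambda_i\|h_i\|_x-g .$$

By Carathéodory's theorem for functions [16, Cor. 17.1.5], the convex envelope of $\varphi-g\|\cdot\|_x/(d+1)$ is at least $-g$ at the origin. The envelope is therefore finite everywhere and has a subgradient $p_0$ at the origin.

Let $\mathcal M(x)^\circ$ be the polar body. For every $p\in p_0+\frac g{2d+2}\mathcal M(x)^\circ$ and every $h$, we obtain

$$\varphi(h)-p\cdot h\ge g\Big(\frac{\|h\|_x}{2d+2}-1\Big). \tag{5}$$

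Taking $|h|=1$ shows that all these $p$ satisfy $|p|\le C$.

Let $w_p$ be the probability density on $\mathbb R^d$ proportional to $e^{(p\cdot y-\Phi(y))/g}$. For the vectors $p$ above, Eq. (5) gives

$$w_p(x)^{-1}=\int e^{-(\varphi(h)-p\cdot h)/g}\,dh\le C\operatorname{vol}\mathcal M(x).$$

John's theorem implies $\operatorname{vol}\mathcal M(x)\operatorname{vol}\mathcal M(x)^\circ\ge c$. Hence

$$\int_{|p|\le C}w_p(x)\,dp\ge\frac{c\,g^d}{(\operatorname{vol}\mathcal M(x))^2}.$$

Integrate over $x\in\mathcal Y$. Each $w_p$ has total mass one, so $\int_{\mathcal Y}(\operatorname{vol}\mathcal M(x))^{-2}dx\le Cg^{-d}$. The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Data Complexity of Generative Training

### A. Choosing the Training Geometries Online

The protocol does not know $f$, so it first learns $f$ to accuracy $g/2$. The procedure adapts the approximation of convex bodies by Dudley and by Bronshtein and Ivanov [17].

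**Lemma 3 (Online Survey).** *From energies and forces at $O(g^{-d/2})$ adaptively chosen points of $\mathcal Y$, one can construct a convex $2L$-Lipschitz function $\hat f$ with $\hat f\le f\le\hat f+g/2$ on $\mathcal Y$. Errors up to $cg$ in the energies and forces are allowed.*

*Proof.* Put $\tau=g/4$. A query at $y$ yields an affine function $\ell$, of slope at most $2L$, with $\ell\le f$ on $\mathcal Y$ and $\ell(y)\ge f(y)-\tau/2$. To obtain it, form $\ell_y$ from the data and lower it enough to absorb the errors.

Initialize $\hat f$ with the answer to one query. Take a $\sqrt\tau$-net, of size $O(\tau^{-d/2})$, of the points within distance $L$ of $\mathcal Y$. For each net point $v$ in turn, set $q_v(y)=|y-v|^2/2$ and do the following.

1. Query the minimizer $y$ of $\hat f+q_v$ on $\mathcal Y$, and obtain $\ell$.
2. If $\ell(y)>\hat f(y)+\tau$, replace $\hat f$ by $\max(\hat f,\ell)$ and return to step 1. Otherwise move to the next net point.

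Suppose that $\ell$, with slope $p$, is retained at $y$, and that $\ell'$, with slope $p'$, is retained later at $y'$. Then

$$\ell'(y')-\ell(y')>\tau,\qquad \ell(y)-\ell'(y)\ge-\tau/2 .$$

Adding these gives $(p'-p)\cdot(y'-y)>\tau/2$. Consequently $|(y'+p')-(y+p)|^2>2\tau$. The points $y+p$ lie in a bounded set, so only $O(\tau^{-d/2})$ answers are retained. Each net point also produces one discarded answer. This proves the query bound.

When the procedure leaves $v$, the last query satisfies $f(y)\le\hat f(y)+3\tau/2$. Therefore

$$\min_{\mathcal Y}(f+q_v)\le\min_{\mathcal Y}(\hat f+q_v)+3\tau/2,$$

and this remains true as $\hat f$ increases.

Given $x\in\mathcal Y$, let $p$ be the slope of $\ell_x$, and choose a net point $v$ with $|x+p-v|\le\sqrt\tau$. For all $y\in\mathcal Y$,

$$f(y)+q_v(y)\ge f(x)+q_v(x)+(x+p-v)\cdot(y-x)+\tfrac12|y-x|^2\ge f(x)+q_v(x)-\tau/2 .$$

The last two displays give $f(x)\le\hat f(x)+2\tau$. ∎

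**Theorem 2 (Interpolation Upper Bound).** *There is an interpolation protocol that uses $O(g^{-d/2}\log^d(1/\epsilon))$ training geometries. Each generated state consumes $O(\epsilon^{-1}\log^3(1/\epsilon))$ copies. If preparation circuits for the training states are supplied, each generated state needs only $\operatorname{polylog}(1/\epsilon)$ calls to them.*

*Proof.* Construct $\hat f$ by Lemma 3 and write $\widehat{\mathcal M}=\mathcal M_{\hat f}$. For $x\in\mathcal X$ and $h\in\widehat{\mathcal M}(x)$, the expression in Eq. (3) for the true $f$ is at most $2g$. By convexity,

$$\widehat{\mathcal M}(x)/2\subset\mathcal M_f(x). \tag{6}$$

Let $\eta=10^{-4}/d$. Choose a maximal set of points $x_i\in\mathcal X$ for which the bodies $x_i+\eta\widehat{\mathcal M}_i$ are disjoint, where $\widehat{\mathcal M}_i=\widehat{\mathcal M}(x_i)$. By Lemma 2(a), each body contributes at least $(\eta/4)^d$ to the integral in Lemma 2(b). Hence there are $O(g^{-d/2})$ points $x_i$.

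For any $x\in\mathcal X$, maximality implies that $x+\eta\widehat{\mathcal M}(x)$ meets one of these bodies. Applying Lemma 2(a) twice at a common point gives $\widehat{\mathcal M}(x)\subset16\widehat{\mathcal M}_i$. Thus the cells $x_i+17\eta\widehat{\mathcal M}_i$ cover $\mathcal X$.

Auerbach's lemma provides a linear map $L_i$ with $\widehat{\mathcal M}_i\subset L_i[-1,1]^d\subset d\,\widehat{\mathcal M}_i$. Define

$$z_i(\zeta)=x_i+17\eta L_i\zeta .$$

The training geometries for cell $i$ are the images under $z_i$ of the $(k+1)^d$ tensor Chebyshev nodes in $[-1,1]^d$. They lie in $\mathcal Y$.

Suppose that the target $x$ lies in cell $i$ and has gap at least $g$. Lemma 2(a) and Eq. (6) give $\widehat{\mathcal M}_i\subset8\mathcal M_f(x)$. If every coordinate of $\zeta\in\mathbb C^d$ has modulus at most $2$, the real and imaginary parts of $z_i(\zeta)-x$ lie in

$$51\eta d\,\widehat{\mathcal M}_i\subset0.0408\,\mathcal M_f(x).$$

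Since $0.0408<1/24$, Theorem 1 shows that $P(z_i(\zeta))$ is holomorphic and bounded by $4$ on this polydisc.

Truncating its Taylor series at degree $k$ in each variable gives error $O(2^{-k})$ on $[-1,1]^d$. Tensor Chebyshev interpolation has Lebesgue constant $\Lambda=O(\log^d(k+2))$. Its weights $c_j$ at the target, with nodes $y_j$, therefore satisfy

$$\sum_j|c_j|\le\Lambda,\qquad\Big\|P(x)-\sum_jc_jP(y_j)\Big\|\le C(1+\Lambda)2^{-k}. \tag{7}$$

Choose $k=O(\log(1/\epsilon))$ so that the error is at most $\epsilon/10$. Lemma 1 and the remark following it complete the proof. ∎

Applying Eq. (7) to the ground vector at $x$ shows that this vector lies within $\epsilon$ of the span of the training states. The same count therefore bounds the number of snapshots needed for eigenvector continuation. For an $n$-site system with gap $\Delta$ and a geometry-dependent part of norm $O(n)$, it equals $O((n/\Delta)^{d/2}\log^d(1/\epsilon))$. The scale $\sqrt n$, obtained from locality in Ref. [5], thus governs the global count even without locality.

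### B. Extrapolation Along a Gapped Path

For extrapolation, the protocol cannot survey the PES, so it does not know the domain of analyticity. It can instead identify a valid linear rule from the overlaps of its training states.

**Theorem 3 (Extrapolation Upper Bound).** *There is an extrapolation protocol with $M\le(1/\epsilon)^{\exp(C/\sqrt g)}$, independently of the dimension of the Hilbert space.*

*Proof.* We prove a stability estimate, deduce that a linear rule exists, and then show how to find one.

*Stability.* Let $H$ and $H'$ both meet the promise, with convex functions $f$ and $f'$ from Eq. (2). Write $\mathcal M_{f+f'}(s)=[-r(s),r(s)]$. This interval is contained in both $\mathcal M_f(s)$ and $\mathcal M_{f'}(s)$. Theorem 1 therefore applies to both families on the open disc $D_s$ with center $s$ and radius $r(s)/24$.

Call $u:[-1,1]\to\mathbb C$ *tame* if, for each $s\in[-1,1]$, its restriction to $D_s\cap[-1,1]$ extends holomorphically to $D_s$ with modulus at most $1$. Since $r\ge cg$, tame functions are $(C/g)$-Lipschitz. We claim that they satisfy

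$$\sup_{[-1,1]}|u|\le\Big(\sup_{[-1,0]}|u|\Big)^{\theta},\qquad\theta=e^{-C/\sqrt g}. \tag{8}$$

Set $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+r(\sigma_k)/48$, stopping when $1$ is reached. Apply the two-constants theorem in $D_{\sigma_k}$ slit along $[\sigma_k-r(\sigma_k)/48,\sigma_k]$. A bound $|u|\le m\le1$ on the slit implies $|u|\le m^{\theta_0}$ on $[\sigma_k,\sigma_{k+1}]$. By scale invariance, $\theta_0>0$ is an absolute constant.

By Lemma 2(a), each step contributes at least $1/192$ to $\int ds/r(s)$. Lemma 2(b) then bounds the number of steps by $C/\sqrt g$. This proves Eq. (8).

*Existence of a rule.* Define

$$\epsilon_1=\epsilon/40,\qquad\Lambda=2(4/\epsilon_1)^{1/\theta},\qquad\xi=\Big(\frac{\epsilon_1^2}{8(1+\Lambda)^2}\Big)^{1/\theta^2}\le\frac1\Lambda .$$

Take a grid $\{s_j\}\subset[-1,0]$ of spacing $cg\xi$, so that a tame function changes by at most $\xi/4$ between any point of $[-1,0]$ and the nearest grid point.

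Let $B$ be Hermitian and of finite rank, with Hilbert–Schmidt norm $\|B\|_2=1$. The function $\operatorname{Tr}(BP(s))/4$ is tame, because the continuation of $P$ has rank one and norm at most $4$. Put $m=\max_j|\operatorname{Tr}BP(s_j)|$.

If $m\le1/\Lambda$, Eq. (8) gives $|\operatorname{Tr}BP(1)|\le4(2/\Lambda)^\theta=\epsilon_1$. Otherwise $|\operatorname{Tr}BP(1)|\le1\le\Lambda m$. In both cases,

$$\operatorname{Tr}BP(1)\le\epsilon_1+\Lambda\max_j|\operatorname{Tr}BP(s_j)| .$$

By the separating hyperplane theorem, $P(1)$ is within Hilbert–Schmidt distance $\epsilon_1$ of the convex hull of the operators $\pm\Lambda P(s_j)$. Thus every family that meets the promise has real coefficients with

$$\sum_j|c_j|\le\Lambda,\qquad\Big\|P(1)-\sum_jc_jP(s_j)\Big\|_2\le\epsilon_1. \tag{9}$$

*Finding a rule.* Let $\kappa(s,t)=\operatorname{Tr}P(s)P(t)$. Use swap tests to estimate all the numbers $\kappa(s_i,s_j)$ within $\xi$, with total failure probability at most $\epsilon/2$. Select any family $H'$ that meets the promise and whose overlaps $\kappa'(s_i,s_j)$ are within $\xi$ of the estimates. If the estimation succeeds, such a family exists, since $H$ is one. Let $c_j$ satisfy Eq. (9) for $H'$.

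The function $(\kappa-\kappa')/8$ is tame in each variable separately. On success, its modulus is at most $\xi$ on $[-1,0]^2$. Applying Eq. (8) in one variable and then in the other gives

$$|\kappa-\kappa'|\le8\xi^{\theta^2}\quad\text{on }[-1,1]^2 .$$

The square of the norm in Eq. (9) is a linear combination of values of $\kappa$, with coefficients of total modulus at most $(1+\Lambda)^2$. For the true family, this square is therefore at most $2\epsilon_1^2$.

Apply Lemma 1 with error $\epsilon/2$. The grid size, the number of swap tests and the cost of the generator are all at most $(1/\epsilon)^{O(\theta^{-3})}$. ∎

This theorem bounds the number of copies. We make no claim about the classical cost of selecting $H'$.

## V. Limitations of Learning from Ground States

### A. Analytic Functions as Ground States

Theorem 1 has a converse. Every bounded analytic function on a neighborhood of width $\sqrt g$ can be encoded in the ground states of an affine family with gap of order $g$. The construction uses adjoints of multiplication operators on Hardy space, whose holomorphic eigenvectors are the basic example in the theory of Cowen and Douglas [18].

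**Lemma 4 (Realization).** *Let $\Omega\subset\{|z|<3\}$ be a simply connected domain containing $[-3/2,3/2]$. Let $u$ be holomorphic on $\Omega^d$, with $|u|\le1$. There is an admissible affine family $H^{(u)}$ with the following properties at every $x\in\mathcal Y$:*

1. *The ground energy is $-|x|^2/(12d)$.*
2. *The ground state is proportional to $v(x)\otimes(|0\rangle+u(x)|1\rangle)$, where $v(x)$ does not depend on $u$.*
3. *The gap is at least $\delta(x)^2/(36d)$, where $\delta(x)=\min\{1,\min_i\operatorname{dist}(x_i,\partial\Omega)\}$.*

*Proof.* Let $S_1,\dots,S_d$ be the backward shifts on $\ell^2(\mathbb N_0^d)$. For a bounded holomorphic function $F$ on the unit polydisc, let $F(S)$ be the transpose of multiplication by $F$ on Hardy space, in the monomial basis. The map $F\mapsto F(S)$ is an algebra homomorphism, and $\|F(S)\|\le\sup|F|$. For $t$ in the polydisc, the vector $(t^\alpha)_\alpha$ is an eigenvector of $F(S)$ with eigenvalue $F(t)$.

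Let $\phi$ map the unit disc conformally onto $\Omega$. Define

$$B_i=\phi(S_i),\qquad T=u(\phi(S_1),\dots,\phi(S_d)),\qquad t_i=\phi^{-1}(x_i),\qquad v(x)=(t^\alpha)_\alpha .$$

Then $B_iv(x)=x_iv(x)$, $Tv(x)=u(x)v(x)$, $\|B_i\|\le3$ and $\|T\|\le1$.

Let $b(\zeta)=(\zeta-t_i)/(1-\bar t_i\zeta)$. Multiplication by $b$ is an isometry onto the functions that vanish at $t_i$. Hence

$$\|b(S_i)\Psi\|=\|(1-\Pi_i)\Psi\|,$$

where $\Pi_i$ projects the $i$th tensor factor onto $(t_i^k)_k$. The function $b/(\phi-x_i)$ is holomorphic on the disc, and the maximum principle bounds it by $1/\delta(x)$. It follows that $\|(B_i-x_i)\Psi\|\ge\delta(x)\|(1-\Pi_i)\Psi\|$. The $\Pi_i$ commute, so

$$\sum_i\|(B_i-x_i)\Psi\|^2\ge\delta(x)^2\operatorname{dist}(\Psi,\mathbb Cv(x))^2. \tag{10}$$

Add one qubit, and write vectors as pairs $(\Psi_0,\Psi_1)$. Put $J(\Psi_0,\Psi_1)=\Psi_1-T\Psi_0$, and define

$$H^{(u)}(x)=\frac1{12d}\Big[\sum_i(B_i-x_i)^\dagger(B_i-x_i)\otimes1+J^\dagger J-|x|^2\Big].$$

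The terms quadratic in $x$ cancel. The linear part is $-\sum_ix_i(B_i+B_i^\dagger)/(12d)$, which has norm at most $1$ on $\mathcal U$. The positive terms annihilate $(v(x),u(x)v(x))$. This proves the first two properties.

For the gap, write $\Psi_0=av(x)+r$ with $r\perp v(x)$, and let $e=\Psi_1-T\Psi_0$. The squared distance from $(\Psi_0,\Psi_1)$ to the line spanned by the ground state is at most

$$\|r\|^2+\|Tr+e\|^2\le3(\|r\|^2+\|e\|^2).$$

By Eq. (10), the positive terms in the bracket have expectation at least $\delta(x)^2(\|r\|^2+\|e\|^2)$. This proves the third property. ∎

The ground states of $H^{(u)}(x)$ and $H^{(-u)}(x)$ are at trace distance $2|u(x)|/(1+|u(x)|^2)$. This lies between $|u(x)|$ and $2|u(x)|$. Both lower bounds use this pair of families.

### B. Training Geometry Lower Bound

**Theorem 4 (Interpolation Lower Bound).** *Every interpolation protocol needs $N\ge c\,g^{-d/2}\log^d(1/\epsilon)$ geometries. This holds even for affine families with a known PES and gap at least $g$ throughout $\mathcal Y$, and even if each training state is supplied as an exact classical description.*

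*For general admissible families, a protocol whose geometries are fixed in advance needs $N\ge(3g)^{-d}$.*

*Proof.* Apply Lemma 4 to the rectangle $\Omega=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<w\}$, with $w=6\sqrt{dg}\le1/2$. All the resulting families have gap at least $g$ on $\mathcal Y$.

Run the protocol on $H^{(0)}$ and record its $N$ geometries. Let $m=\lfloor N^{1/d}\rfloor$. Since $(m+1)^d>N$, some nonzero function

$$F(x)=\sum_{\alpha\in\{0,\dots,m\}^d}a_\alpha e^{i\pi\alpha\cdot x}$$

vanishes at all of them. Normalize it so that $\max_{\mathcal X}|F|=|F(x_*)|=1$.

This function is a polynomial of degree at most $m$ in each variable $e^{i\pi x_j}$, and it is bounded by $1$ on the unit torus. The maximum principle, applied to one variable at a time, gives $|F|\le e^{\pi dmw}$ on $\Omega^d$. Set $u=e^{-\pi dmw}F$.

By induction over the queries, the protocol selects the same geometries and receives the same data on $H^{(u)}$, $H^{(-u)}$ and $H^{(0)}$. Its outputs at $x_*$ coincide, so $2\epsilon\ge e^{-\pi dmw}$. Hence

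$$N^{1/d}\ge m\ge\frac{\log(1/(2\epsilon))}{\pi dw}.$$

For the last statement, suppose that $N<(3g)^{-d}$. Comparing volumes gives a point $x_*\in\mathcal X$ whose $\ell_\infty$ distance from every training geometry exceeds $3g$. Take a diagonal Hamiltonian with the $2d$ levels $\pm(x-x_*)_i/3$ and two constant levels, $-g$ and $0$. Exchanging the basis vectors of the two constant levels changes none of the training data. At $x_*$, the two families have gap $g$ and orthogonal ground states. ∎

### C. Extrapolation Lower Bound

We use the hybrid argument [19]. Suppose that two families have ground states within trace distance $\delta$ at every training point. Replacing the copies one at a time shows that the outputs of any $M$-copy protocol are within trace distance $M\delta$.

**Theorem 5 (Extrapolation Lower Bound).** *Every extrapolation protocol needs $M\ge(1/\epsilon)^{\exp(c/\sqrt g)}$ copies. This holds even if the Hamiltonian is one of two known affine families that have the same PES and gap at least $1/576$ on the training interval.*

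*Proof.* Let $w=6\sqrt g\le1/4$, and apply Lemma 4 to the star-shaped domain

$$\Omega=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<w\}\cup\{|z+1/2|<3/4\}.$$

The resulting gap is at least $g$ on $[-1,1]$ and at least $1/576$ on $[-1,0]$.

Let $t$ map $\Omega$ conformally onto the unit disc, with $t(-1/2)=0$ and $t'(-1/2)>0$. By symmetry, $t$ is real and increasing on $[-1,1]$. The Schwarz lemma on the disc $|z+1/2|<3/4$ gives $|t|\le2/3$ on $[-1,0]$.

For $s\in[1/4,1]$, the boundary of $\Omega$ is within distance $w$ of $s$. Koebe's quarter theorem gives $t'(s)/(1-t(s)^2)\ge1/(4w)$. Integrating over this interval, we find

$$t(1)\ge\tanh\frac3{16w}\ge1-2e^{-1/(16\sqrt g)}.$$

Let $m$ be the largest integer with $t(1)^m\ge3\epsilon$. Then $m\ge c\,e^{1/(16\sqrt g)}\log(1/\epsilon)$. Set $u=t^m$.

The ground states of $H^{(u)}$ and $H^{(-u)}$ are within $2(2/3)^m$ of each other on $[-1,0]$. At $s=1$ they are at least $3\epsilon$ apart, so the two outputs of a correct protocol must be at least $\epsilon$ apart. The hybrid argument yields

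$$M\ge\frac\epsilon2\Big(\frac32\Big)^m,$$

which is the stated bound. ∎

Coherent access does not remove this obstruction. Preparation unitaries for the two families can be chosen to differ only in the rotation of the last qubit. They are then within $2(2/3)^m$ in operator norm, so the same bound applies to the number of calls.

## VI. An Explicit Qubit Chain

The families of Sec. V act on an infinite-dimensional space and have no local structure. We now show that the same dependence on $g$ occurs in a finite chain. The parameter enters only through a uniform field on $n$ control qubits, which pass through two-level avoided crossings one after another.

**Theorem 6 (Doubly Exponential Cost for Local Hamiltonians).** *For every $n\ge3$ there are two admissible affine families on a line of $2n-2$ qubits with the following properties:*

1. *All terms have bounded range and act on at most four qubits. The two families differ in one term.*
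2. *On $[-1,1]$, the ground states are product states and the gap is at least $c/n^2$.*
3. *A protocol that generates the ground state at $s=1$ within trace distance $0.4$ for both families needs at least $2^{F_n}/11$ copies from $[-1,0]$. Here $F_n$ is the $n$th Fibonacci number.*

*Proof.* *Construction.* Take control qubits $c_1,\dots,c_n$ and signal qubits $q_3,\dots,q_n$, in the order $c_1,c_2,c_3,q_3,c_4,q_4,\dots$. We also use the names $q_1=c_1$ and $q_2=c_2$. Let $\mu\ge10$ be a constant to be fixed below, and put $y_j=\mu(ns-j)$. Define

$$H(s)=\sum_{j=1}^n(y_jZ-X)_{c_j}+\sum_{j=3}^n|\chi\rangle\langle\chi|_{c_j,q_{j-2},q_{j-1},q_j},$$

where $X$ and $Z$ are Pauli operators and

$$|\chi\rangle=5|0001\rangle+|0111\rangle-|1110\rangle .$$

The second family is $Z_{q_n}H(s)Z_{q_n}$. Dividing both by $2\mu n^2$ makes them admissible. For the gap claim, it therefore suffices to show that $H(s)$ has gap at least $c$.

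The field on $c_j$ has gap at least $2$. Its ground state is proportional to $|0\rangle+a_j|1\rangle$, where $a_j=y_j+\sqrt{1+y_j^2}$. Put each control qubit in this state. Put $q_j$ in the state proportional to $|0\rangle+t_j|1\rangle$, where

$$t_1=a_1,\qquad t_2=a_2,\qquad t_j=a_j\frac{t_{j-1}t_{j-2}}{5+t_{j-1}t_{j-2}}. \tag{11}$$

This product state minimizes every field term and is annihilated by every $\langle\chi|$. It is therefore a ground state.

Note that $0<t_j\le a_j$. If $j\ge ns+1$, then $t_j\le a_j\le1/(2\mu)$. If $j\le ns-1$, then $a_j\ge2\mu$, and induction in Eq. (11) gives $t_j\ge\mu$.

*Gap.* We use nested projectors, as in Nachtergaele's martingale method [20]. Let $\Pi_j$ project $c_j$ onto its state above. Let $G_j$ project $q_1,\dots,q_j$ onto their states above, with $G_0=1$. For a unit vector $\Psi$, define

$$b_j=\|(1-\Pi_j)\Psi\|,\qquad r_j=\|\langle\chi|_j\Psi\|,\qquad e_j=\|(G_{j-1}-G_j)\Psi\| .$$

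Here $\langle\chi|_j$ contracts the four qubits of the $j$th interaction, and $r_1=r_2=0$. We have

$$\omega:=\sum_j(b_j^2+r_j^2)\le\langle\Psi|H(s)-E(s)|\Psi\rangle .$$

The squared distance from $\Psi$ to the line spanned by the product state is at most $\sum_j(b_j^2+e_j^2)$. It remains to prove that $\sum_je_j^2\le C\omega$.

For $j=1,2$ we have $e_j\le b_j$. For $j\ge3$, let $I_j$ project the two inputs $q_{j-2},q_{j-1}$ onto their states, and set

$$\alpha_j=\|I_j\Pi_j\chi\|,\qquad\beta_j=\|(1-I_j)\Pi_j\chi\|\le6 .$$

The projector $G_{j-3}$ acts on none of the four qubits of this interaction. Hence $\|\langle\chi|_j\Pi_jG_{j-3}\Psi\|\le r_j+6b_j$. Now decompose

$$G_{j-3}=G_j+(G_{j-1}-G_j)+G_{j-3}(1-I_j).$$

The vector $I_j\Pi_j\chi$ is orthogonal to the product ground state of the four qubits, so its factor on $q_j$ is orthogonal to the state of $q_j$. The first term of the decomposition therefore contributes zero. The second contributes a vector of norm

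$$\alpha_j\|\Pi_j(G_{j-1}-G_j)\Psi\|\ge\alpha_j(e_j-b_j).$$

The third equals $G_{j-3}-G_{j-1}$ and contributes at most $\beta_j(e_{j-1}+e_{j-2})$. Thus

$$e_j\le b_j+\frac{r_j+6b_j}{\alpha_j}+\frac{\beta_j}{\alpha_j}(e_{j-1}+e_{j-2}). \tag{12}$$

To estimate the coefficients, observe that $\Pi_j\chi$ is the normalized state of $c_j$ tensored with

$$\frac{5|001\rangle+|111\rangle-a_j|110\rangle}{\sqrt{1+a_j^2}} .$$

There are three cases. The limits below are uniform in $n$, $j$ and $s$.

- If $j\le ns-1$, then $a_j,t_{j-1},t_{j-2}\ge\mu$. As $\mu\to\infty$, we have $\alpha_j\to1$ and $\beta_j\to0$.
- If $j\ge ns+3$, then $a_j,t_{j-1},t_{j-2}\le1/(2\mu)$. As $\mu\to\infty$, we have $\alpha_j\to5$ and $\beta_j\to1$.
- At most four consecutive indices remain. For these, $a_j,t_{j-1},t_{j-2}\le6\mu+1$, so $\alpha_j\ge5\,(1+(6\mu+1)^2)^{-3/2}$.

Fix $\mu$ so large that $\alpha_j\ge1/2$ and $\beta_j/\alpha_j\le1/4$ in the first two cases. Squaring Eq. (12) then gives

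$$e_j^2\le C(b_j^2+r_j^2)+\tfrac14(e_{j-1}^2+e_{j-2}^2).$$

At the four exceptional indices, the same inequality holds with a constant in place of $1/4$.

Let $\Sigma_k=\sum_{j\le k}e_j^2$. Before the exceptional block, summation gives $\Sigma_k\le C\omega+\Sigma_k/2$. Each exceptional index enlarges the resulting bound by at most a constant factor. Summing over the indices after the block gives $\Sigma_n\le C\omega+\Sigma_n/2$. Hence $\Sigma_n\le C\omega$, which proves both uniqueness of the ground state and the gap.

*Number of copies.* The two ground states differ only in the sign of $t_n$, so their trace distance is $2t_n/(1+t_n^2)$.

For $s\le0$, every $a_j$ is at most $1/2$. Equation (11) gives $t_1,t_2\le1/2$ and $t_j\le t_{j-1}t_{j-2}$. Hence $t_n\le2^{-F_n}$.

At $s=1$, we have $a_n=1$ and $t_{n-1},t_{n-2}\ge10$. Therefore $20/21\le t_n<1$, and the trace distance exceeds $0.99$.

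The two outputs must thus be at least $0.19$ apart. The hybrid argument gives $2M\cdot2^{-F_n}\ge0.19$, as required. ∎

Each additional avoided crossing raises this lower bound to a power close to the golden ratio. Since $g$ is of order $1/n^2$, the chain matches Theorem 3 up to the constant in the top exponent. By contrast, a protocol that can evolve under $H(s)$ reaches $P(1)$ from a single copy of $P(0)$ in time $\widetilde O(g^{-3/2})$ [7].

The example also limits eigenvector continuation when the Hamiltonian is known. The component with $q_n=1$ has norm at most $2^{-F_n}$ in each training state and more than $0.6$ in the target. A linear combination of normalized training states that is within norm $1/2$ of the target must therefore have coefficients of total modulus at least $2^{F_n}/10$.

Finally, the chain can be written in the second-quantized form used in chemistry. Group the qubits with indices $2i-1$ and $2i$ into one block, and represent the block by one fermion in at most $16$ orbitals. The fields become one-body terms, and the interactions become positive two-body terms between neighboring blocks. Each block occupation $N_i$ is conserved. The one-body term of a block has norm $O(n)$, so adding $Cn\sum_i(N_i-1)^2$ lifts all other occupation sectors above the gap. Theorem 6 therefore also holds for two-body fermionic Hamiltonians on $O(n)$ orbitals. We do not claim that their coefficients are the Coulomb integrals of a real molecule.

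## VII. Conclusion

We have determined the worst-case amount of data needed to generate ground states across a potential energy surface. Interpolation needs $\Theta(g^{-d/2}\log^d(1/\epsilon))$ geometries, which can be selected online from energies and forces. Extrapolation needs $(1/\epsilon)^{\exp(\Theta(g^{-1/2}))}$ copies. In both cases the power of $g$ counts Macbeath regions of the surface. Interpolation adds the costs of the regions, whereas extrapolation can raise its cost to a power in each region that it crosses. This gives a worst-case counterpart to the contrast between spread and clustered training sets observed in Ref. [1].

Several questions remain. Our bounds treat $d$ as fixed, and Theorem 4 shows that avoiding exponential growth in $d$ requires assumptions beyond analyticity and a gap. It would be useful to know which properties of real molecules supply them. It is also open whether Coulomb Hamiltonians can exhibit the doubly exponential cost of Sec. VI. A last question is whether a version of Eq. (3) that uses the local gap characterizes the data needed for each individual surface.
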